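# The Interpolation Peak of Stochastic Configuration Machines: A Threshold at Three Candidates and a Critical Correction Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized networks can fit $N$ collocation constraints exactly with $N$ nodes, but with unselected nodes the output weights, and the error between the collocation points, blow up at this width. We ask whether the node selection of the Physics-Informed Stochastic Configuration Machine removes this interpolation peak. Its global variant keeps the best of $T$ random candidates at each step and refits all weights every $\ell$ steps. For linear problems with well-conditioned node covariance, we prove that the squared norm of the interpolating weights is
$$N^{o(1)}\max\{1,\ N(\ell/N)^{m-1}\},$$
where $m$ is the expected maximum of $T$ independent squared standard normals. For fixed $\ell$, one candidate gives exponent $1$, two give exponent $1-2/\pi$, and three keep the weights bounded. The peak returns when $\ell$ passes $N^{(m-2)/(m-1)}$. The result covers high-frequency sine nodes in fixed dimension and tanh or sine nodes in high dimension. For high-frequency sine nodes we also obtain the exact error curve up to interpolation.

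## 1 Introduction

Randomized networks fix their hidden parameters and compute their output weights by least squares. The Physics-Informed Extreme Learning Machine (PIELM) applies this idea to differential equations (Dwivedi and Srinivasan, 2020). Stochastic Configuration Networks choose each node from a random pool according to the current residual (Wang and Li, 2017). The Physics-Informed Stochastic Configuration Machine (PI-SCM) of Song et al. (2026) brings this selection to collocation systems and saves time by correcting the weights only periodically. Its theory shows that the collocation residual tends to zero.

However, a zero residual can be expensive. When the width approaches the number of constraints, random feature regression has the error peak known from double descent (Mei and Montanari, 2022). With label noise, no full-rank feature map chosen independently of the labels avoids it (Holzmüller, 2021). PI-SCM lies outside this lower bound, because its nodes depend on the target. Yet it sees only a few candidates at a time, never revises a choice, and between corrections selects against an outdated residual. It is not evident that such a weak selection changes the order of the peak.

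We determine when it does. Our contributions are threefold:

1. **A threshold at three candidates.** With a fixed correction interval, two candidates lower the peak from $N^{1+o(1)}$ to $N^{1-2/\pi+o(1)}$. Three remove it, without regularization or overparameterization.

2. **A critical correction interval.** We find the exponent of the peak for every pool size and every interval $N^{\gamma}$ with $\gamma<1$. Under our assumptions it does not depend on the activation, the node covariance or the target.

3. **An exact error curve.** For high-frequency sine nodes, the residual, the weight norm and the off-grid error have closed-form limits. With three or more candidates and an interval below the critical one, these limits extend to interpolation.

Related work is discussed in Appendix A.

## 2 Preliminaries of PI-SC-III and Problem Statement

### 2.1 Network Construction

Consider a scalar linear problem with $N$ weighted physical, boundary and data constraints. A hidden node contributes a design column $a\in\mathbb R^N$. The right-hand side $y$ is fixed and scaled so that $\|y\|^2=N$. We write $T$ and $\ell$ for the parameters $T_{max}$ and $L_g$ of Song et al.

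The global algorithm PI-SC-III starts from $e_0=y$ and repeats the following step.

- Draw $T$ independent candidates and keep the column $a$ maximizing $|e_L^\top a|/\|a\|$. Break ties uniformly, and append $a$ to the design matrix $A_L$.
- If $\ell$ divides $L+1$, set $e_{L+1}=y-A_{L+1}A_{L+1}^\dagger y$. Otherwise set $e_{L+1}=e_L-(e_L^\top a)a/\|a\|^2$.

For a linear problem the undamped step is optimal, and this rule maximizes the supervisory score $\xi_L$. We take the contraction parameter $r$ to its limit $1$, so the best candidate is always accepted and the sampling range stays fixed. The case $T=1$ is PIELM.

### 2.2 Problem Statement

Let $\beta_L=A_L^\dagger y$. These are the weights of the network at every correction. We keep $T$ fixed and let $N\to\infty$, with $\ell$ dividing $N$ and $\ell=N^{\gamma+o(1)}$ for some $\gamma\in[0,1)$.

**Interpolation problem.** How large are the weights $\beta_N$ that satisfy all constraints exactly, and for which $(T,\ell)$ do they stay bounded?

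## 3 The Interpolation Peak under Stochastic Configuration

### 3.1 Node Families

Write a candidate column as $a=Gz$ with $G$ deterministic. Throughout, $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard normals. All proofs are in Appendix B.

**Assumption 1.** The matrix $G$ is symmetric with $C_0^{-1}I\preceq G\preceq C_0I$, and $\|\mathbb Ezz^\top-I\|\to0$. Each proper subspace contains $z$ with probability zero. For each $p$, all large $N$ and all symmetric $M$,
$$\|z^\top Mz-\operatorname{tr}M\|_{L^p}\le C_p\|M\|_F .$$

**Assumption 2.** There is a set $\mathcal V$ of at most $2N$ vectors, each of norm at most $C_0$, with the following property. Put $\|u\|_{\mathcal V}=\max_{v\in\mathcal V}|u^\top v|$. Uniformly over orthonormal $u,v$, over $j\in\{0,1,2\}$, and over 1-Lipschitz $F$ with $|F(0)|\le1$,
$$\big|\mathbb E[(v^\top z)^jF(u^\top z)]-\mathbb E\zeta^j\,\mathbb EF(\zeta)\big|\le C_0\|u\|_{\mathcal V}+o(1).$$

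Thus projections of $z$ must be nearly Gaussian only in directions nearly orthogonal to $\mathcal V$. The entries of $z$ need not be independent. The next two propositions verify the assumptions for actual nodes and relate the weights to the off-grid error.

**Proposition 1 (sine nodes).** Fix $n\ge2$. Let $x_1,\dots,x_N\in\mathbb R^n$ be independent, with $\mathbb P(\|x_i-x\|\le s)\le Cs$ for all $x,s$. Let $h(x)=\sqrt2\sin(w^\top x+b)$, where $w$ is uniform on $[-\tau,\tau]^n$ or on the sphere of radius $\tau$, $b$ is independent of $w$, and $\log\tau/\log N\to\infty$. For almost every choice of points, $z=(h(x_i))_i$ satisfies the conditions on $z$ in both assumptions.

Moreover, for a fixed bounded $f$ on a bounded domain $\Omega$ with normalized Lebesgue measure, the selected nodes satisfy, uniformly in $\beta$,
$$\Big\|f-\sum_j\beta^{(j)}h_j\Big\|_{L^2(\Omega)}^2=\|f\|_{L^2(\Omega)}^2+\|\beta\|^2+o_P(1+\|\beta\|^2).\tag{1}$$

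Regression corresponds to $G=I$. For the Helmholtz operator $\Delta+\lambda$ with $\|w\|=\tau$, the interior, Dirichlet and data rows carry the factors $|\lambda-\tau^2|/\sqrt{N_p}$, $\sqrt{\omega_{bc}/N_b}$ and $\sqrt{\omega_{data}/N_d}$, up to sign. If the penalty weights make these comparable, a common rescaling gives an admissible diagonal $G$.

**Proposition 2 (high-dimensional nodes).** Let $n\asymp N$, and let $x_1,\dots,x_N\in\mathbb R^n$ be unit vectors whose Gram matrix $R$ satisfies $\|R\|\le C$ and $\max_{i\ne j}|R_{ij}|\to0$. Let $h(x)=g(w^\top x)$ with $w\sim\mathcal N(0,I_n)$, where $g$ is odd, nonlinear and analytic, with $g'$ and $g''$ bounded. Then $a=(h(x_i))_i$ satisfies both assumptions with $G=(\mathbb Eaa^\top)^{1/2}$.

Moreover, with probability tending to one, the norm of $\sum_j\beta^{(j)}h_j$ in $L^2(\mathcal N(0,I_n/n))$ is within constant factors of $\|\beta\|$ for all $\beta$.

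### 3.2 Height of the Peak

Define
$$m=\mathbb E\max_{t\le T}\zeta_t^2,\qquad \nu=1-(1-\gamma)(m-1).$$

**Theorem 1.** Under Assumptions 1 and 2, both
$$\frac{\log\|\beta_N\|^2}{\log N}\qquad\text{and}\qquad\frac{\log\max_{L\le N}\|\beta_L\|^2}{\log N}$$
converge in probability to $\max\{\nu,0\}$. If $\nu<0$, then $\max_{L\le N}\|\beta_L\|=O_P(1)$.

**Remark 1.** Selection does not repair the design matrix: the proof gives $\|A_N^{-1}\|_F^2=N^{1+o_P(1)}$ for every $T$. Instead, it exhausts the residual before the small singular values appear. Informally, when $k$ dimensions remain, the squared residual is $N(k/N)^m$ and $\|A_L^\dagger\|^2$ is $N/k^2$. Their product $(k/N)^{m-2}$ is summable over dyadic $k$ exactly when $m>2$. During the last $\ell$ steps the selection direction becomes outdated and the residual exponent falls from $m$ to $1$.

### 3.3 Exact Error Curve

**Theorem 2.** Consider the sine nodes of Proposition 1 with $G=I$ and $\|y\|_\infty=o(\sqrt N)$. For $L=\lfloor tN\rfloor$,
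$$\frac{\|y-A_L\beta_L\|^2}{N}\to(1-t)^m,\qquad \|\beta_L\|^2\to m\int_0^t(1-s)^{m-3}\,ds,$$
in probability and uniformly on compact subsets of $[0,1)$. If $\nu<0$, the convergence is uniform on $[0,1]$, and
$$\|\beta_N\|^2\to\frac{m}{m-2}.$$

**Remark 2.** By (1), the second limit is the off-grid error in excess of $\|f\|^2$. These nodes oscillate too fast to learn $f$, so the curve measures purely the cost of fitting the constraints. For $T=1$ it is the classical curve $t/(1-t)$.

## 4 Small Pools: Results and Analysis

Let $H_0$ be the distribution function of $|\zeta|$. For $T\ge2$, integration by parts gives $m=1+T(T-1)\int_0^\infty xH_0^{T-2}(H_0')^2\,dx$. Table 1 evaluates the theorems; it contains no simulation.

**Table 1.** Interpolating weights for small pools. The finite limits refer to the setting of Theorem 2.

| $T$ | $m$ | $\lVert\beta_N\rVert^2$ for fixed $\ell$ | Critical exponent $\frac{m-2}{m-1}$ of $\ell$ |
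|---|---|---|---|
| 1 | $1$ | $N^{1+o(1)}$ | none |
| 2 | $1+2/\pi\approx1.637$ | $N^{1-2/\pi+o(1)}$ | none |
| 3 | $1+2\sqrt3/\pi\approx2.103$ | bounded, limit $\approx20.5$ | $0.093$ |
| 4 | $1+8/(\sqrt3\pi)\approx2.470$ | bounded, limit $\approx5.25$ | $0.320$ |

Three candidates suffice only narrowly and require frequent corrections. Since $m\sim2\log T$, large pools tolerate almost linear intervals.

The curve of Theorem 2 does not depend on $\ell$ for $t<1$. An ablation at widths well below $N$ can therefore find the interval harmless, although it determines the order of the error at interpolation.

## 5 Conclusion

The pool size and the correction interval govern the interpolation peak of PI-SC-III through the single quantity $N(\ell/N)^{m-1}$. Node selection thus has a provable advantage over PIELM at equal width, and three candidates are enough to keep the weights bounded.

The results hold in probability, for linear problems with well-conditioned node covariance. They do not cover nonlinear operators, or the moderate-frequency regime in low dimension, where this covariance is nearly singular. Most benchmarks of Song et al. are of these kinds, and the thresholds there remain open.

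# APPENDIX

## A Extended Background and Related Work

**The interpolation peak.** Belkin et al. (2020) and Mei and Montanari (2022) compute error curves for features chosen without looking at the labels. For such features and noise variance $\sigma^2$, Holzmüller (2021) bounds the expected excess risk below by $\sigma^2L/(N+1-L)$ when $L\le N$. Known remedies include ridge penalties and heterogeneous ensembles (Ruben and Pehlevan, 2023).

**Target-dependent selection.** The closest results concern sparse interpolators drawn from a fixed overcomplete dictionary (Muthukumar et al., 2020; Li and Wei, 2021; Wang et al., 2022). In particular, basis pursuit on an isotropic Gaussian dictionary can interpolate with $N$ features and bounded error. It sees the whole dictionary and optimizes globally. Theorem 1 concerns irrevocable choices among boundedly many correlated, non-Gaussian nodes. The large effect of a few choices recalls balanced allocations (Azar et al., 1999), where two already suffice.

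**Proof techniques.** Lemma 3 uses the small-ball method (Koltchinskii and Mendelson, 2015). Lemma 4 adapts the barrier method of Batson et al. (2012), as randomized by Srivastava and Vershynin (2013), to an inverse Gram matrix with selected columns. Appendix B.3 uses Stein's method in the manner of Chatterjee (2009). Related central limit theorems for random features appear in Hu and Lu (2023).

## B Proofs of the Main Results

### B.1 Auxiliary Lemmas

Throughout, $N$ is large and "w.h.p." means with probability tending to one. Constants $c,C$ do not depend on $N$ or on the small parameter $\eta$, whereas $C_\eta$ may depend on $\eta$. Write $k=N-L$ and $k_j=N-j$, and let $L^-=\ell\lfloor L/\ell\rfloor$ be the last correction time.

By Assumption 1, almost surely the columns are linearly independent and $y\notin\operatorname{ran}A_L$ for $L<N$. Put $Z_L=G^{-1}A_L$, and let $P_L$ project orthogonally onto $(\operatorname{ran}Z_L)^\perp$. Define
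$$\rho_L=P_LG^{-1}y,\qquad \hat\rho_L=\frac{\rho_L}{\|\rho_L\|},\qquad u_L=\frac{Ge_L}{\|Ge_L\|},$$
$$\Phi_L=Z_L^\dagger,\qquad B_L=\Phi_L\Phi_L^\top,\qquad S_L=\operatorname{tr}B_L .$$
The next column $Gz$ maximizes $|u_L^\top z|/\|Gz\|$ in its pool. For this winner, put $d=\|P_Lz\|^2$, $\psi=(-\Phi_Lz,1)$ and $\Sigma_L=\mathbb E_Lzz^\top$, where the subscript denotes conditioning on the past. Padding with zeros, Greville's recursion for the pseudoinverse gives
$$\rho_{L+1}=\rho_L-\frac{(\rho_L^\top z)P_Lz}{d},\quad \Phi_{L+1}=\Phi_L+\frac{\psi(P_Lz)^\top}{d},\quad B_{L+1}=B_L+\frac{\psi\psi^\top}{d}.\tag{2}$$

We use Corollary 1.4 of Srivastava and Vershynin (2013). Suppose an isotropic $X\in\mathbb R^k$ satisfies $\mathbb P(\|QX\|^2>t)\le Ct^{-2}$ for all orthogonal projectors $Q$ and all $t>C\operatorname{rank}Q$. Then a matrix of $J$ independent copies has expected squared norm at most $C'(k+J)$. After whitening, Assumption 1 with $p=4$ gives this hypothesis. Hence, for a fixed projector $P$ and independent candidates,
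$$\mathbb E\|P[z_1,\dots,z_J]\|^2\le C(\operatorname{rank}P+J).\tag{3}$$
Winners form a submatrix of their pools, so (3) also holds for them. In particular, $\|A_N\|=O_P(\sqrt N)$.

**Lemma 1.** Let $\mu$ be the law of a candidate $z$.

(a) For every Borel set $E$, the winner satisfies $\mu(E)^T\le\mathbb P_L(z\in E)\le T\mu(E)$. Consequently it obeys the moment bounds of Assumption 1, and $cI\preceq\Sigma_L\preceq2TI$.

(b) For each $\eta>0$ there is $\delta>0$ such that $\|u_L\|_{\mathcal V}\le\delta$ implies $\|\Sigma_L-I-(m-1)u_Lu_L^\top\|\le\eta$.

*Proof.* The winner lies in $E$ if all candidates do, and only if some candidate does. The Paley–Zygmund inequality gives $\mu(|v^\top z|\ge1/2)\ge p_0>0$ for all unit $v$. This proves (a).

For (b), let $u=u_L$ and $X=u^\top z$. Let $K_u$ be the Kolmogorov distance between $X$ and $\zeta$ under $\mu$. The rescaled score $s=|X|\sqrt{\operatorname{tr}G^2}/\|Gz\|$ differs from $|X|$ by $o_P(1)$, uniformly in $u$. Its distribution function $H$ therefore satisfies $\sup|H-H_0|\le2K_u+o(1)$.

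The density of the winner relative to $\mu$ lies between $TH(s-)^{T-1}$ and $TH(s)^{T-1}$. It is thus within $CK_u+o(1)$ in $L^2(\mu)$ of $\Psi(X)$, where $\Psi(x)=TH_0(|x|)^{T-1}$. For a unit $v\perp u$ and $Y=v^\top z$, the entries of $\Sigma_L$ in the plane of $u,v$ are therefore within $CK_u+o(1)$ of
$$\mathbb EX^2\Psi(X),\qquad \mathbb EYX\Psi(X),\qquad \mathbb EY^2\Psi(X).$$
As $\delta\to0$ and $N\to\infty$, Assumption 2 with $j=0$ gives $K_u\to0$. The first entry tends to $m$ by uniform integrability. The others tend to $0$ and $1$ by Assumption 2, since $x\Psi(x)$ and $\Psi(x)$ are Lipschitz. ∎

The estimate of the middle entry also gives
$$\|(I-u_Lu_L^\top)\Sigma_Lu_L\|\le C(K_{u_L}+\|u_L\|_{\mathcal V})+o(1).\tag{4}$$

**Lemma 2.** Put $q_j=\hat\rho_j^\top\Sigma_j\hat\rho_j$ and $s_j=(1+\operatorname{tr}\Phi_j\Sigma_j\Phi_j^\top)/(1+S_j)$. For each $\eta>0$ there is $k_0$ such that, with probability at least $1-\eta$, for all $L\le L'\le N-k_0$,
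$$\Big|\log\frac{\|\rho_{L'}\|^2}{\|\rho_L\|^2}+\sum_{j=L}^{L'-1}\frac{q_j}{k_j}\Big|\le\eta,\qquad \Big|\log\frac{1+S_{L'}}{1+S_L}-\sum_{j=L}^{L'-1}\frac{s_j}{k_j}\Big|\le\eta .$$

*Proof.* By (2), the increments are $\log(1-Y/d)$ and $\log(1+Y'/d)$, where $Y=(\hat\rho_L^\top z)^2$ and $Y'=(1+\|\Phi_Lz\|^2)/(1+S_L)$. These variables have conditional means $q_L,s_L$ and bounded conditional moments.

Outside an event of probability $Ck^{-2}$, we have $Y,Y'\le k^{0.1}$ and $|d-k|\le k^{0.6}$. The increments then equal $-Y/k$ and $Y'/k$ up to $O(k^{-1.3})$. The martingale parts have total variance at most $C/k_0$, so Doob's inequality completes the proof. ∎

The next lemma is the source of universality. Near interpolation, the remaining subspace no longer sees either the covariance or the non-Gaussian directions.

**Lemma 3.** For each $\eta>0$ there is $\varepsilon>0$ such that, with probability at least $1-\eta$, for all $1\le k\le\varepsilon N$,
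$$\max_{v\in\mathcal V}\|P_Lv\|\le\eta,\qquad \|\Sigma_L-I-(m-1)\hat\rho_{L^-}\hat\rho_{L^-}^\top\|\le\eta .$$

*Proof. Step 1: contraction of small sets.* Let $k\ge\sqrt N$ and $L'=L+\lfloor k/2\rfloor$. Let $\mathcal U$ be the union of $\mathcal V$ and a subspace of dimension at most $c_1k$, known at time $L$. We claim that, for suitable $c_1,c_2>0$ and with conditional probability at least $1/2$,
$$\|P_{L'}v\|\le(1-c_2)\|P_Lv\|\quad\text{for all }v\in\mathcal U.\tag{5}$$

For a unit vector $v'$ parallel to some $P_Lv$, consider the event that all $T$ members of a pool satisfy $|v'^\top z|\ge1/2$. It has probability at least $p_0^T$. These events form a class of VC dimension at most $C(c_1k+\log N)$.

For a class of VC dimension $D$, the expected maximal deviation of $J$-sample frequencies is at most $C\sqrt{D/J}$. So for small $c_1$, with probability at least $3/4$, every such event occurs in at least a fraction $p_0^T/2$ of the pools. The matrix $Z'$ of new winners then satisfies $\|Z'^\top v'\|^2\ge ck$. By (3), $\|P_LZ'\|^2\le Ck$ with probability at least $3/4$. Since $P_L-P_{L'}$ projects onto $\operatorname{ran}P_LZ'$,
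$$\|(P_L-P_{L'})v'\|\ge\|Z'^\top v'\|/\|P_LZ'\|\ge c,$$
which proves (5).

*Step 2: flattening of the covariance.* Let $W_L=P_L(G^{-2}-\kappa_LI)P_L$ with $\kappa_L=\operatorname{tr}(P_LG^{-2})/k\ge C_0^{-2}$. This choice of $\kappa_L$ makes $W_L$ traceless and minimizes its Frobenius norm. Therefore, w.h.p. for all $k\ge\sqrt N$,
$$\|W_{L+1}\|_F^2\le\|W_L\|_F^2-\frac{2\|W_Lz\|^2}{d}+\frac{(z^\top W_Lz)^2}{d^2}\le\Big(1-\frac2k\Big)\|W_L\|_F^2+Ck^{-0.4}.$$
Here each quadratic form is within $k^{0.6}$ of its trace. Iterating gives $\|W_L\|_F^2\le Ck^2/N+CN^{0.6}$.

Fix $\delta>0$. At $k=\lfloor\varepsilon_1N\rfloor$, let $E$ be the spectral subspace of $W=W_L$ for the eigenvalues of modulus above $\delta/2$, and put $\kappa=\kappa_L$. Then $\dim E\le C\varepsilon_1k/\delta^2$.

Choose $J$ so that $J$ successive trials of (5) contract by a prescribed small factor with probability at least $1-\delta/2$. Then choose $\varepsilon_1$ so that $\dim E\le c_12^{-J}k$, and apply the trials to $\mathcal U=\mathcal V\cup E$. Any later projector $P$ satisfies $\|PWP\|\le\delta/2+\|W\|\,\|P|_E\|^2$. So for some $\varepsilon>0$, with probability at least $1-\delta$, for all $k\le2\varepsilon N$,
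$$\max_{v\in\mathcal V}\|P_Lv\|\le\delta,\qquad \|P_L(G^{-2}-\kappa I)P_L\|\le\delta.\tag{6}$$

*Step 3: the selection direction.* At a correction time, the normal equations give $P_Lu_L=u_L$. Also $\rho_L=P_LG^{-1}e_L=\|Ge_L\|P_LG^{-2}P_Lu_L$. Thus (6) gives $\|u_L\|_{\mathcal V}\le\delta$ and $\|u_L-\hat\rho_L\|\le C\delta$.

For any $\alpha>0$, w.h.p. every local coefficient satisfies $|e_j^\top a|/\|a\|^2\le N^{\alpha-1}\|e_{j^-}\|$. Hence $\|e_L-e_{L^-}\|\le\|A_N\|\sqrt\ell\,N^{\alpha-1}\|e_{L^-}\|$. Since $\gamma<1$,
$$\max_{L<N}\|u_L-u_{L^-}\|=o_P(1).\tag{7}$$
Lemma 1(b) now gives the result for small $\delta$. ∎

**Lemma 4.** Fix $\eta\in(0,1/10)$. W.h.p., for all $k\ge N^\eta$ there are numbers $\Lambda_L>\|B_L\|$, determined by the past, such that $k\Lambda_L$ is nondecreasing in $L$ and
$$S_L\le k\Lambda_L\le2\eta^{-4}\exp\sum_{j<L}\frac{\sigma_j+C\eta}{k_j}.$$
Here $E_j$ is spanned by the right singular vectors of $\Phi_j$ with squared singular value at least $\Lambda_j/2$, and $\sigma_j$ is the maximum of $1$ and all $v^\top\Sigma_jv$ with $v\in E_j$ a unit vector.

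*Proof.* Let $\theta=\eta^3$, $\Lambda_0=\eta^{-4}/N$ and $\phi(B,\Lambda)=\operatorname{tr}B(\Lambda I-B)^{-1}$. We maintain $\phi(B_L,\Lambda_L)\le\theta k$, which implies $S_L\le k\Lambda_L$. Monotonicity of $k\Lambda_L$ gives $1/\Lambda_L\le\eta\theta k$.

Let $\lambda_i$ be the eigenvalues of $B_L$, and $v_i$ the corresponding right singular vectors of $\Phi_L$. For $0\le x\le\sqrt k$ put
$$\Lambda(x)=\frac{\Lambda_L}{1-x/k},\qquad t_i(x)=\frac{\lambda_i}{\Lambda(x)-\lambda_i},\qquad \chi(x)=\theta k+\sum_it_i(x)^2 .$$
The identity $t_i(0)-t_i(x)=(x/k)\,t_i(0)(1+t_i(x))$ yields
$$t_i(x)\le\frac kx,\qquad t_i(x)\ge(1-2\theta x)t_i(0),\qquad \theta k-\sum_it_i(x)\ge\frac xk\chi(x).\tag{8}$$
Define
$$U(x)=\sum_it_i(x)(v_i^\top z)^2,\qquad V(x)=\frac1{\chi(x)}\sum_i\big(t_i(x)+t_i(x)^2\big)(v_i^\top z)^2 .$$
Call $x$ feasible if $d\ge(1-\eta)k$, $U(x)\le\eta k$ and $V(x)+\eta\le(1-3\eta)x$. For feasible $x$, the denominator below is at least $(1-3\eta)k$. Hence $\Lambda(x)>\|B_{L+1}\|$, and (2), the Sherman–Morrison formula and (8) give
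$$\phi(B_{L+1},\Lambda(x))=\sum_it_i(x)+\frac{1/\Lambda(x)+\chi(x)V(x)}{d-1/\Lambda(x)-U(x)}\le\theta k .$$
Let $x_L$ be the least feasible value and put $\Lambda_{L+1}=\Lambda(x_L)k/(k-1)$. Since $\phi(B,s\Lambda)\le\phi(B,\Lambda)/s$ for $s\ge1$, the invariant is preserved. If no value is feasible, set $x_L=\sqrt k$ and stop.

If $x_L>x$, then $x$ is infeasible. By Lemma 1(a), for every $p$, the first condition fails with probability at most $C_p(\eta^2k)^{-p}$. The form $U(x)$ has trace at most $\theta k$ and squared Frobenius norm at most $\theta k^2/x$. So the second condition fails with probability at most $C_p(\eta/x)^p$. The form $V(x)$ is nonnegative with trace at most $1$, so the third fails with probability at most $C_px^{-p}$ for $x\ge1$. Thus $\mathbb E_Lx_L^2\le C$, and w.h.p. we never stop while $k\ge N^\eta$.

For $x\le1/\eta$, (8) gives $V(x)\le(1-2\eta^2)^{-2}V(0)$. Integrating the three tail bounds therefore gives
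$$\mathbb E_Lx_L\le\mathbb E_LV(0)+C\eta .$$
Split the form $\chi(0)V(0)$ according to whether $t_i(0)\ge1$. The part with $t_i(0)\ge1$ is supported on $E_L$, so its mean is at most $\sigma_L$ times its trace. The other part has Frobenius norm at most $2\sqrt{\theta k}$, so its mean exceeds its trace by at most $C\sqrt{\theta k}$. Hence $\mathbb E_LV(0)\le\sigma_L+o(1)$.

Finally, $\log(k\Lambda_L)$ increases by $-\log(1-x_L/k)\le(1+\eta)x_L/k$. The martingale part of $\sum_jx_j/k_j$ has variance $O(N^{-\eta})$, and Doob's inequality completes the proof. ∎

### B.2 Proofs of the Theorems

We first prove Theorem 1.

*Proof.* Fix a small $\eta$ and take $\varepsilon$ from Lemma 3. The following estimates hold together with probability at least $1-3\eta$. For $k\ge N^\eta$, the errors in Lemma 2 are uniformly $o_P(1)$. For $L\le L'$ we have
$$\hat\rho_L^\top\hat\rho_{L'}=\|P_{L'}\hat\rho_L\|=\|\rho_{L'}\|/\|\rho_L\|.\tag{9}$$

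*Step 1: the range $\ell N^\eta\le k\le\varepsilon N$.* Here $\sum_{L^-\le j<L}1/k_j\le N^{-\eta}$. Lemma 2 and (9) give $\hat\rho_{L^-}=\hat\rho_L+o(1)$. Since $E_L\perp\hat\rho_L$, Lemma 3 yields
$$|q_L-m|\le2\eta,\qquad \sigma_L\le1+2\eta .$$

*Step 2: the range $N^\eta\le k\le\ell N^{-2\eta}$.* Here $L^-=N-\ell$. Let $L^*=N-\lceil\ell N^{-\eta}\rceil$. Since $q_j\ge c$, Lemma 2 and (9) give $\|P_{L^*}\hat\rho_{L^-}\|=o(1)$. In particular, $\hat\rho_L^\top\hat\rho_{L^-}=o(1)$.

Moreover, $\Phi_L(I-P_{L^*})=\Phi_{L^*}$ and $\Lambda_{L^*}\le N^{-\eta}\Lambda_L$. Therefore
$$\|\Phi_L\hat\rho_{L^-}\|\le\sqrt{\Lambda_{L^*}}+\sqrt{\Lambda_L}\,\|P_{L^*}\hat\rho_{L^-}\|=o(\sqrt{\Lambda_L}).$$
So the projection of $\hat\rho_{L^-}$ onto $E_L$ is $o(1)$, and Lemma 3 yields
$$|q_L-1|\le2\eta,\qquad \sigma_L\le1+2\eta .$$

*Step 3: the remaining indices.* We always have $q_j,s_j,\sigma_j\le2T$, and Lemma 3 gives $s_j\ge1-\eta$ for $k_j\le\varepsilon N$. The indices with $k_j>\varepsilon N$ contribute at most $C_\eta$ to $\sum1/k_j$. All others outside Steps 1 and 2 contribute at most $5\eta\log N$.

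The last $k_0$ steps are not covered by Lemma 2. At such a step, choose a unit $v\in\operatorname{ran}P_L$ determined by the past, with $v\perp\rho_L$ if $k\ge2$. Lemma 3 gives $\|v\|_{\mathcal V}=o_P(1)$. Assumption 2 and Lemma 1(a) then give $1/|v^\top z|=O_P(1)$ and $d=O_P(1)$. Now $d\ge(v^\top z)^2$, and $\|\rho_{L+1}\|^2/\|\rho_L\|^2\ge(v^\top z)^2/d$ for $k\ge2$. These steps thus change $1+S_L$, and $\|\rho_L\|$ up to $L=N-1$, by factors bounded in probability.

Lemmas 2 and 4 now give, for $k\ge\ell N^\eta$,
$$\|\rho_L\|^2\le C_\eta N(k/N)^{m-C\eta},\qquad \|B_L\|\le C_\eta N^{-1}(N/k)^{2+C\eta}.\tag{10}$$
For some $C_1\ge1$ and all $1\le k\le N$, they also give
$$N^{-C_1\eta}\le\frac{\|\rho_L\|^2}{k\,(\max\{k,\ell\}/N)^{m-1}}\le N^{C_1\eta},\tag{11}$$
$$\|B_L\|\le\frac{N^{1+C_1\eta}}{k^2},\qquad 1+S_L\ge\frac{N^{1-C_1\eta}}{k},\qquad S_N\le N^{1+C_1\eta}.\tag{12}$$
For $k<N^\eta$, we used $\|B_L\|\le S_N$ and bounded $S_N$ by propagating $S_L\le k\Lambda_L$ from $k=\lceil N^\eta\rceil$ with Lemma 2 and the preceding paragraph.

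*Step 4: upper bound.* For $L\le L'$ we have $\beta_{L'}-\beta_L=A_{L'}^\dagger(y-A_L\beta_L)$. Hence
$$\|\beta_{L'}-\beta_L\|^2\le C\|B_{L'}\|\,\|\rho_L\|^2 .$$
Divide the run into $O(\log N)$ blocks, in each of which $k$ falls to $\lfloor k/2\rfloor$. By (11) and (12), the squared displacement within a block is at most
$$N^{C\eta}\,(N/k)\,(\max\{k,\ell\}/N)^{m-1}\le N^{\max\{\nu,0\}+C'\eta}.$$
This proves the upper bound on the exponent.

If $\nu<0$, then $m>2$. Blocks with $k\le3\ell N^\eta$ have squared displacement at most $N^{\nu+C\eta}$. By (10), the others have squared displacement at most $C_\eta(k/N)^{m-2-C\eta}$. For small $\eta$ and $L_s=\lfloor(1-s)N\rfloor$, summing the geometric series gives
$$\max_{L\ge L_s}\|\beta_L-\beta_{L_s}\|\le C_\eta s^{(m-2)/4}+o(1),\qquad 0<s\le1.\tag{13}$$
Taking $s=1$ proves boundedness in probability.

*Step 5: lower bound.* The inequality $\|\beta_N\|\ge\|y\|/\|A_N\|$ shows that the exponent is at least $0$.

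Let $\Pi$ project orthogonally onto $(\Phi_{N-1}G^{-1}y)^\perp$. We have $\beta_N=\Phi_NG^{-1}y$, and $d=(\hat\rho_{N-1}^\top z)^2$ at the last step. So (2) gives
$$\|\beta_N\|^2\ge\|\rho_{N-1}\|^2\,\|\Pi\Phi_{N-1}z\|^2/d .$$
Choose $L$ with $k=\lceil N^{3C_1\eta}\rceil$. By (12), $S_L\ge N^{1-4C_1\eta}/3$ and $\|B_L\|=o(S_L)$. Order eigenvalues decreasingly. Since $B_{N-1}\succeq B_L$, interlacing gives
$$\lambda_i(\Pi B_{N-1}\Pi)\ge\lambda_{i+1}(B_L).$$
Thus $\|\Pi\Phi_{N-1}z\|^2$ dominates a quadratic form, determined by the past, with nonzero eigenvalues $\lambda_2(B_L),\lambda_3(B_L),\dots$. This form has trace $(1-o(1))S_L$ and Frobenius norm $o(S_L)$. By Lemma 1(a), it exceeds $S_L/2$ with conditional probability tending to one.

Since $d=O_P(1)$, (11) gives $\|\beta_N\|^2\ge N^{\nu-C\eta}$. Letting $\eta\to0$ completes the proof. ∎

We next prove Theorem 2.

*Proof.* Fix $t_0<1$ and consider $L\le t_0N$. Constants may depend on $t_0$. By Lemmas 2 and 4, w.h.p.
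$$\|\rho_L\|^2\ge cN,\qquad \|B_L\|\le C/N,\qquad \|\beta_L\|\le C,$$
and we stop the processes below if these bounds fail. Since $G=I$, we have $u_{L^-}=\hat\rho_{L^-}$. Then (7), (9) and Lemma 2 give $u_L=\hat\rho_L+o_P(1)$ uniformly.

We first show that the residual stays spread out. For sine nodes, $\|u\|_{\mathcal V}=\|u\|_\infty$ and $K_u\le C\|u\|_\infty+o(1)$, as shown in Appendix B.3. By (4) and $P_L\rho_L=\rho_L$,
$$\|P_L\Sigma_L\rho_L\|_\infty\le C\|\rho_L\|_\infty+o_P(\sqrt N).\tag{14}$$
W.h.p., at every step, $|\hat\rho_L^\top z|$ and $\|P_Lz\|_\infty$ are at most $N^{0.1}$, and $|d-k|\le N^{0.6}$. Replacing $d$ by $k$ in the increments of $\rho_L$ therefore changes each coordinate by $O(N^{0.3})$ in total.

The resulting increments have conditional mean $-P_L\Sigma_L\rho_L/k$, and their coordinates have $L^4$ norm $O(N^{-1/2})$. By Burkholder's inequality, the running maximum of each coordinate martingale has bounded fourth moment. The largest of the $N$ maxima is therefore $O_P(N^{1/4})$. Gronwall's inequality and (14) now give $\max_L\|\rho_L\|_\infty=o_P(\sqrt N)$.

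By Lemma 1(b), $\Sigma_L=I+(m-1)\hat\rho_L\hat\rho_L^\top+o_P(1)$ uniformly. Since $\Phi_L\rho_L=0$, Lemma 2 yields
$$\|\rho_L\|^2/N\to(1-t)^m,\qquad 1+S_L\to(1-t)^{-1}.$$
Next, (2) gives
$$\|\beta_{L+1}\|^2-\|\beta_L\|^2=-\frac{2(\rho_L^\top z)(\beta_L^\top\Phi_Lz)}{d}+\frac{(\rho_L^\top z)^2(1+\|\Phi_Lz\|^2)}{d^2}.$$
We have $\|\Phi_L^\top\beta_L\|+\|B_L\|_F\le CN^{-1/2}$. So we may replace $d$ by $k$ and $\|\Phi_Lz\|^2$ by $S_L$, with total error $o_P(1)$.

Both terms then have conditional variance $O(N^{-2})$. The first has conditional mean $-2\beta_L^\top\Phi_L\Sigma_L\rho_L/k=o_P(1/N)$. The second has conditional mean $(m(1-t)^{m-3}+o_P(1))/N$. Summation and Doob's inequality prove the claim on $[0,t_0]$.

If $\nu<0$, then (13) and the monotonicity of $\|\rho_L\|$ extend it to $[0,1]$. ∎

### B.3 Sufficient Conditions for the Assumptions

**Lemma 5.** Let $z$ be centered and isotropic, with bounded fourth moments in all unit directions. Suppose a random matrix $\Gamma$ satisfies $\mathbb E[zH(z)]=\mathbb E[\Gamma\nabla H(z)]$ for all $C^1$ functions $H$ with polynomially bounded gradient. If $\operatorname{Var}(u^\top\Gamma v)\le C\|u\|_{\mathcal V}^2$ for all unit $u,v$, then the inequality of Assumption 2 holds.

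*Proof.* Linear $H$ give $\mathbb E\Gamma=I$. The equation $f'(x)-xf(x)=F(x)-\mathbb EF(\zeta)$ has a solution with $|f|\le2$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.4). With $X=u^\top z$, $Y=v^\top z$ and $H=Y^jf(X)$,
$$\mathbb E\big[Y^j(F(X)-\mathbb EF(\zeta))\big]=\mathbb E\big[(1-u^\top\Gamma u)Y^jf'(X)-j(u^\top\Gamma v)Y^{j-1}f(X)\big].$$
Apply the Cauchy–Schwarz inequality and use $\mathbb EY^j=\mathbb E\zeta^j$. ∎

#### B.3.1 Example: Sine Nodes

*Proof of Proposition 1.* First take $\tilde z_i=\sqrt2\sin\vartheta_i$ with independent uniform phases. The Hanson–Wright inequality gives the moment bounds of Assumption 1. Integration by parts in $\vartheta_i$ gives $\Gamma=\operatorname{diag}(2-\tilde z_i^2)$, and $\operatorname{Var}(u^\top\Gamma v)\le\|u\|_\infty^2$. So Lemma 5 applies with $\mathcal V$ the standard basis. The Berry–Esseen theorem gives $K_u\le C\|u\|_\infty$.

We now compare $z$ with $\tilde z$. Fix $p$. There are at most $(2N+1)^p$ nonzero integer vectors $c$ with $\|c\|_1\le p$. By the Borel–Cantelli lemma, almost surely all of them satisfy $\|\sum_ic_ix_i\|\ge N^{-p-2}$ for large $N$. Both frequency laws satisfy
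$$|\mathbb Ee^{\mathrm iw^\top x}|\le C(\tau\|x\|)^{-1/2}.\tag{15}$$
Expanding sines into exponentials, every mixed moment of $z$ of degree at most $p$ differs from that of $\tilde z$ by $O(N^{-A})$, for every $A$. This holds conditionally on $b$.

The moment bounds and approximate isotropy follow, since each involves only polynomially many mixed moments. For $v\ne0$, the analytic function $w\mapsto v^\top z$ has positive second moment, so it vanishes with probability zero.

Given sequences $u_N,v_N,F_N$, pass to a subsequence on which $(u_N^\top\tilde z,v_N^\top\tilde z)$ converges in law and $F_N$ converges locally uniformly. The limit law is subgaussian, hence determined by its moments. So $(u_N^\top z,v_N^\top z)$ has the same limit. By uniform integrability, Assumption 2 transfers with an added $o(1)$. The bound on $K_u$ transfers too, because the Lévy distance between the two projections tends to zero and $\zeta$ has a bounded density.

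For (1), consider all $TN$ candidates. By (15), each quantity $\langle f,h_j\rangle$ or $\langle h_i,h_j\rangle-\delta_{ij}$ has second moment at most
$$C\iint_{\Omega^2}(\tau\|x-x'\|)^{-1/2}\,dx\,dx'=O(\tau^{-1/2}).$$
The sum of their squares is therefore $o_P(1)$, which proves (1). ∎

#### B.3.2 Example: High-dimensional Nodes

*Proof of Proposition 2.* Let $g_j$ be the normalized Hermite coefficients of $g$. Then $G^2=\sum_{j\text{ odd}}g_j^2R^{\circ j}$, where the entrywise powers satisfy $0\preceq R^{\circ j}\preceq\|R\|I$. For $j\ge3$,
$$\|R^{\circ j}-I\|\le\|R\|^2\max_{i\ne l}|R_{il}|\to0 .$$
Some such $g_j$ is nonzero, so $G$ is well conditioned. Analyticity shows that proper subspaces have probability zero.

The vector $z=G^{-1}a$ is centered, isotropic and $C$-Lipschitz in $w$. Apply the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ first to $\|Mz\|$ and then to $z^\top Mz$. This gives Assumption 1.

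Let $w_t=tw+\sqrt{1-t^2}\,w'$, with $w'$ an independent copy, and let $D(w)=\operatorname{diag}(g'(w^\top x_i))$. The Gaussian covariance identity gives the matrix of Lemma 5:
$$\Gamma=\int_0^1G^{-1}D(w_t)RD(w)G^{-1}\,dt .$$
Put $p=G^{-1}u$ and $q=G^{-1}v$, and view $p^\top D(w_t)RD(w)q$ as a function of the two arguments $w_t$ and $w$. Its gradient in the first has norm at most $C\|p\|_\infty$. Its gradient in the second has mean square at most $C\max_j\mathbb E(RD(w_t)p)_j^2$.

Each $(RD(w_t)p)_j$ has mean $\mathbb Eg'(\zeta)\,(Rp)_j$. By the Poincaré inequality, its variance is at most $C\sum_iR_{ji}^2p_i^2\le C\|p\|_\infty^2$. One more application, in $(w,w')$, gives
$$\operatorname{Var}(u^\top\Gamma v)\le C(\|p\|_\infty^2+\|Rp\|_\infty^2).$$
So Lemma 5 applies, with $\mathcal V$ the columns of $G^{-1}$ and $G^{-1}R$.

Finally, consider the weights $w_i$ of all $TN$ candidates. W.h.p., $\|w_i\|/\sqrt n\to1$ uniformly, and the Gram matrix $Q$ of their directions has bounded norm and uniformly vanishing off-diagonal entries. The Poincaré inequality in $x$ bounds the $L^2$ norm of any combination of these nodes by $C\|\beta\|$.

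For the lower bound, expand their $L^2$ Gram matrix in Hermite polynomials and keep one order $j\ge3$ with $g_j\ne0$. This term is $D_jQ^{\circ j}D_j$, where $D_j$ is diagonal with entries tending to $g_j$. It equals $g_j^2I+o(1)$, and the remaining terms are positive semidefinite. ∎
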